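# I²-GNNs Count Cycles of Every Length on Meshes and Fused Ring Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

I²-GNNs mark a root and one of its neighbors in each ego-network. On bounded-degree graphs they count cycles of length up to 6 in linear time. This is a worst-case guarantee, while the ring systems that motivate it can usually be drawn on a surface. We ask what the two identifiers achieve on such graphs. We prove that the unmodified model counts cycles of **every** fixed length at node level, still in linear time, on a broad class of fused ring systems and on meshes of any genus with bounded faces and no short non-contractible cycle. In fact, it recovers the whole neighborhood of the root up to isomorphism. One arbitrary branching node suffices, so branch sampling is exact on these graphs. The conclusion fails with one identifier, and it can fail when the second identifier is far from the root. The dependence of our subgraph height on the face size is optimal up to an additive constant for 7-cycles. The proofs rest on a normal form for equitable partitions of planar graphs with two adjacent singleton cells.

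## 1 Introduction

Molecules and discretized surfaces are commonly given to Graph Neural Networks (GNNs) as bare graphs, without their rings or faces. Message Passing Neural Networks (MPNNs) cannot recover this information, since they cannot count cycles (Chen et al., 2020). Cycle counting has therefore become a standard test for stronger architectures.

Huang et al. (2023) showed that Subgraph MPNNs, which use one identifier, count cycles only up to length 4 at node level. Their I²-GNNs place a second identifier on a neighbor of the root and reach length 6. Distance-restricted 2-FWL networks reach length 7 and no further (Zhou et al., 2023). Longer cycles can be counted by storing paths whose length grows with that of the cycle (Paolino et al., 2024).

These thresholds concern arbitrary graphs. They leave open whether an I²-GNN can count the 18-cycles of a graphene flake or the 30-cycles of a fullerene. Completeness theorems for planar graphs do not settle this either. They use stronger models or inspect the whole graph, whereas a linear-time I²-GNN sees only a ball of fixed radius. We show that the difference matters: on 3-connected planar graphs, I²-GNNs of unbounded height are complete, yet no fixed height counts 7-cycles.

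**Main contributions.**

- We describe what one branch of an I²-GNN sees in **any** planar ego-network. Its representation determines an explicit subgraph, the *core*. Every remaining piece hangs from one node or from two nodes of equal color (Theorem 4.1).
- We deduce that I²-GNNs count $L$-cycles at node level for every $L$, on meshes and fused ring systems. On meshes with faces of size at most $f$, height $\lfloor L/2\rfloor+\lfloor f/2\rfloor-1$ and one branching node suffice, whatever the genus (Theorem 4.3).
- On 3-connected planar graphs, we prove that marking any edge makes message passing compute exactly the orbits of the automorphisms fixing its ends (Theorem 4.4).
- We show that the second identifier, its placement, and the term $f/2$ in the height all matter (Propositions 3.1 and 4.1).

## 2 Preliminaries

Graphs are finite, simple and connected, with at least two nodes. Nodes and edges may carry attributes from a fixed finite set, and isomorphisms preserve attributes. We write $B_r(i)$ for the set of nodes within distance $r$ of $i$, and $\mathrm{EGO}_r(i)$ for the subgraph it induces.

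An **I²-GNN of height $K$** considers each root $i$ and each *branching node* $j\in N(i)$. It gives $i$ and $j$ different identifiers, runs an MPNN on $\mathrm{EGO}_K(i)$, and pools the node states into $h_{i,j}$. The node representation $h_i$ pools the $h_{i,j}$ over $j$. A Subgraph MPNN marks only $i$.

**Definition 2.1 (Node-level counting).** A family of models *counts $L$-cycles at node level* on a graph class if any two nodes, in graphs of the class, that lie on different numbers of $L$-cycles receive different representations from some model in the family.

A partition of the nodes into *cells* is **equitable** if nodes in the same cell have the same attribute and, for each cell $D$ and edge attribute $e$, the same number of $e$-edges to $D$. Identifiers count as attributes. The **data** of the partition are its cell sizes, its cell attributes and these numbers. The data give the degree of the nodes in each cell, and their distance from $i$ when $\{i\}$ is a cell. The coarsest equitable partition is the *stable coloring* of the WL test.

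We use the standard correspondence with message passing (Xu et al., 2019; Morris et al., 2019):

1. If two marked graphs have equitable partitions with the same data, no MPNN distinguishes them.
2. For every $s$ there is a model with $2s$ injective layers and an injective readout such that, for marked graphs with at most $s$ nodes, equal outputs imply that the stable colorings have the same data. We call it the **injective model**.

The depth $2s$ suffices because refinement on the disjoint union of two such graphs stabilizes within $2s$ rounds.

**Definition 2.2 (Mesh).** An *$f$-mesh* is a graph embedded in a closed surface so that every face is a disc bounded by a cycle of length at most $f$, and any two face boundaries meet in nothing, one node or one edge. Its *edge-width* is the length of a shortest non-contractible cycle, taken to be $\infty$ on the sphere.

These are the polyhedral maps (Mohar & Thomassen, 2001). They have minimum degree at least 3, and on the sphere they are exactly the 3-connected planar graphs. Fullerenes are 6-meshes.

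**Definition 2.3 (Patch).** Call a node of degree at most 2 a *terminal*. For $f\ge3$, an *$f$-patch* is a plane graph with all terminals on the outer face such that:

1. every inner face has length at most $f$;
2. any $f-2$ consecutive nodes of the outer boundary walk include a terminal;
3. every component left after deleting at most two nodes contains a terminal.

Patches are our model of fused ring systems. They may have interior atoms, side chains and cut nodes. Every benzenoid, that is, the part of the hexagonal lattice on and inside a cycle, is a 7-patch (Appendix C).

## 3 Counting power of Subgraph MPNNs on meshes

Restricting the input to meshes does not make one identifier sufficient. Nor does an arbitrarily placed second identifier.

**Proposition 3.1.** *There are two spherical 5-meshes with 14 nodes and maximum degree 4, each with distinguished nodes $i$ and $z$, such that $i$ lies on six 6-cycles in one and on nine in the other. No Subgraph MPNN distinguishes the two roots $i$, even if $z$ receives a second identifier.*

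In I²-GNNs, the second identifier is kept next to the root to save computation. The next section shows that on meshes every such placement works.

## 4 Counting power of I²-GNNs

### 4.1 What one branch sees

Let $W$ have an edge $ij$ and an equitable partition in which $\{i\}$ and $\{j\}$ are cells. The *quotient* $Q$ is the simple graph on the cells, with two distinct cells adjacent when an edge of $W$ joins them. Let $Q_0$ be the block of $Q$ containing the edge $\{i\}\{j\}$. Thus $Q_0$ is a maximal 2-connected subgraph, or that edge alone. The **core** is the subgraph of $W$ induced by the cells of $Q_0$.

**Theorem 4.1 (Normal form).** *Suppose $W$ is planar. The nodes of each cell $C$ of the core can be numbered $c_1,\dots,c_{|C|}$ so that the following hold.*

1. *If $C,D$ are adjacent in $Q_0$ and $|C|\ge|D|$, then $|D|$ divides $|C|$, and the edges between them are exactly*
$$c_k\,d_{\lceil k|D|/|C|\rceil},\qquad k=1,\dots,|C|.$$
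2. *Inside a cell $C$ of the core there are either no edges or exactly the perfect matching $c_1c_2,\ c_3c_4,\dots$*
3. *Each component left after deleting the core has at most two neighbors, and they lie in a single cell.*

*Consequently, among planar graphs, the data determine the core up to a cell-preserving isomorphism.*

All proofs are in the appendices.

**Remark 4.1.** The identifiers need not separate inequivalent nodes for this theorem to apply. Join five cells of sizes $1,2,6,3,1$ in a row by the rule in part 1, and join the two singletons. The graph is planar and these cells form its stable coloring. Two nodes of the cell of size 3 lie on a 4-cycle and the third does not. Message passing never tells them apart, but its output still determines the graph among planar graphs.

### 4.2 Counting cycles in linear time

Let $W=\mathrm{EGO}_K(i)$. Form $W^+$ by adding a node $\omega$ adjacent to all terminals in $B_{K-1}(i)$. If there are none, put $W^+=W$. The node $\omega$ appears only in the analysis.

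**Definition 4.1.** For $1\le r\le K$, the root $i$ is *$(r,K)$-flat* if $W^+$ is planar and no set of at most two nodes of $W$ separates two nodes of $B_r(i)$ in $W^+$.

This condition says nothing about the graph outside the ego-network.

**Theorem 4.2 (Reconstruction).** *Let $i$ in $G$ and $i'$ in $G'$ be $(r,K)$-flat, with $K$-hop ego-networks of at most $s$ nodes. Let $j\in N(i)$ and $j'\in N(i')$ be arbitrary. If the injective model of height $K$ gives $h_{i,j}=h_{i',j'}$, then some isomorphism $\mathrm{EGO}_r(i)\to\mathrm{EGO}_r(i')$ sends $i$ to $i'$ and $j$ to $j'$.*

Every root of a patch, or of a mesh with large edge-width, is flat at a modest height. This gives our main result.

**Theorem 4.3 (Cycles of every length).** *Let $L,f\ge3$ and $r=\lfloor L/2\rfloor$. I²-GNNs count $L$-cycles at node level:*

- *(a) with height $K=r+\lfloor f/2\rfloor-1$, on all $f$-meshes of edge-width at least $L+f$, on all surfaces;*
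- *(b) with height $K=r+f-2$, on all $f$-patches.*

*On the graphs of either class whose ego-networks have at most $s$ nodes, one network with $2s$ layers computes the exact count from $h_{i,j}$, for **any single** branching node $j$. The same holds for every other invariant of the rooted graph $\mathrm{EGO}_r(i)$, such as the number of chordless $L$-cycles through $i$.*

For example, height $\lfloor L/2\rfloor+2$ suffices on fullerenes, and height $\lfloor L/2\rfloor+5$ on benzenoids. The network receives no embedding, coordinates or list of rings.

**Complexity and sampling.** For maximum degree $d\ge2$ we have $s\le d^{K+1}$, which is independent of the number $N$ of nodes. On benzenoids, $s=O(L^2)$. A planar ego-network has $O(s)$ edges, so one branch per root costs $O(Ns)$ per layer, the same as a Subgraph MPNN. Huang et al. (2023) propose sampling branching nodes as an approximation. On our classes, a sample of size one gives the exact count for every outcome.

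### 4.3 Large faces and unbounded height

Planarity alone is not enough, and the height must grow with the face size.

**Proposition 4.1.** *No I²-GNN of any height counts 7-cycles at node level on all planar graphs of maximum degree 4. For every even $f\ge10$, I²-GNNs of height at most $f/2-2$ cannot count 7-cycles at node level on spherical $f$-meshes of maximum degree 8.*

Since height $f/2+2$ suffices by Theorem 4.3, the optimal height for 7-cycles is $f/2+O(1)$. When the ego-network covers a whole polyhedron, we obtain a stronger conclusion.

**Theorem 4.4.** *Let $G$ be a 3-connected planar graph and $ij$ any edge. Every equitable partition with cells $\{i\}$ and $\{j\}$ has all cells of size at most 2, and its data determine $(G,i,j)$ among planar graphs. The cells of the stable coloring are the orbits of the automorphisms fixing $i$ and $j$.*

## 5 Related Works

**GNNs' power of counting cycles.** Zhang et al. (2024) characterize the counting power of many architectures through homomorphism counts. Their thresholds, like those of Huang et al. (2023) and Zhou et al. (2023), hold over all graphs. Theorem 4.3 restricts the input instead, and keeps the number of identifiers at two for every $L$.

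**WL tests on planar graphs and surfaces.** Kiefer, Ponomarenko and Schweitzer (2019) use Tutte's spring embedding to show that marking three nodes of one face gives all nodes of a 3-connected planar graph distinct colors. They also show that some well-chosen pair does so, outside an explicit list of exceptions. Theorem 4.4 applies to every edge and has no exceptions.

Following further work by Kiefer and Neuen (2022), García et al. (2026) proved that 2-FWL identifies planar graphs. Running it inside each planar ego-network would give reconstruction without our connectivity condition. That takes $s^2$ states and $O(s^3)$ time per root and layer, against $s$ states and $O(s)$ time here. For general graphs on surfaces, the bound of Grohe and Kiefer (2019) on the WL dimension grows linearly with the genus.

**Rooted message passing.** The closest result is due to Coste, Csikós and Viennot (2026), who prove that color refinement distinguishes connected rooted outerplanar graphs. Theorem 4.1 contains it. Add an apex adjacent to all nodes, and take the root and the apex as $i$ and $j$. By part 3, a component outside the core would be attached only to the apex, which connectivity forbids. So the core is the whole graph.

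**Planar algorithms.** Weinberg (1966) encodes a polyhedron from a directed edge and an embedding. PlanE (Dimitrov et al., 2023) obtains a complete network for planar graphs from explicitly computed decompositions. We use embeddings only in proofs. Our tools are $st$-numberings and upward drawings, which come from the graph drawing literature cited in Appendix A.

## 6 Conclusion

On meshes and fused ring systems, two adjacent identifiers let message passing recover the neighborhood of the root. I²-GNNs therefore count cycles of every fixed length on these classes, in linear time for bounded degree and with one branch per root. The results concern expressiveness, and we have not studied training. The depth bound $2s$ is quadratic in $L$ on benzenoids but can be exponential in $L$ on other meshes. We do not know whether polynomial depth always suffices for fixed degree and face size.

## Appendix A. Proof of Theorem 4.1

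We use two classical facts.

**(P1)** (Lempel et al., 1967.) Given an edge $uv$ of a 2-connected graph, its nodes can be ordered with $u$ first and $v$ last so that every other node has an earlier and a later neighbor.

**(P2)** (Rosenstiehl & Tarjan, 1986; Tamassia & Tollis, 1986; Di Battista et al., 1999, Chapter 4.) Let a plane acyclic digraph have a unique source $u$, a unique sink $v$, and the edge $uv$ on its outer face, say on the left. Every face is bounded by two internally disjoint directed paths with the same ends. The graph can be built from $uv$ by adding its inner faces one at a time, in a topological order of the dual. At each step, the left path of the new face is part of the current right boundary, and its right path is new apart from its ends.

*Proof of the theorem.* Let $Z$ be a component left after deleting the core. The cells meeting $Z$ lie in one component of $Q-V(Q_0)$. That component has only one neighbor in $Q_0$, since otherwise a path through it would enlarge the block. Hence
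$$N(Z)\text{ is contained in one cell of the core.}\tag{1}$$
If $Q_0$ is a single edge, the theorem follows. Assume from now on that $Q_0$ is 2-connected.

**Step 1: put each cell on a horizontal line.** Order the cells of $Q_0$ by (P1), with $\{i\}$ first and $\{j\}$ last. Let $W_0$ be the core without the edges inside cells. Direct its edges from earlier cells to later ones.

By equitability, if two cells are adjacent, then every node of each has a neighbor in the other. Thus $W_0$ is acyclic, with unique source $i$ and unique sink $j$.

Fix an embedding of $W$ in the sphere and restrict it to $W_0$. Take a face of $W_0$ incident with $ij$ as the outer face. We redraw $W_0$ with the same faces, so that each node has height equal to the rank of its cell and each edge rises strictly. Start with $ij$ as a vertical segment and add the faces as in (P2). Draw each new path as a rising curve to the right of the current boundary, with its nodes at their prescribed heights.

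Each cell now lies on its own horizontal line. Number its nodes from left to right.

**Step 2: edges between cells.** Let $C,D$ be adjacent, with $|C|\ge|D|$. Suppose each node of $C$ has $\alpha$ neighbors in $D$, and each node of $D$ has $\beta$ neighbors in $C$. Then $\alpha|C|=\beta|D|$, so $1\le\alpha\le\beta$.

The edges between $C$ and $D$ are non-crossing rising curves that span the same range of heights. They are therefore ordered from left to right, consistently with the order of their ends on both lines. So the $k$-th edge joins $c_{\lceil k/\alpha\rceil}$ to $d_{\lceil k/\beta\rceil}$.

If $\alpha\ge2$, the first two edges both join $c_1$ to $d_1$, which is impossible in a simple graph. Hence $\alpha=1$ and $\beta=|C|/|D|$. This proves part 1.

**Step 3: edges inside a cell.** A directed path meets a cell $C$ at most once. By (P2), every face of $W_0$ therefore contains at most two nodes of $C$. The outer face contains at most one, because all its nodes lie on one directed path from $i$ to $j$.

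An inner face is the region between two rising curves. If it contains two nodes of $C$, the open horizontal segment between them lies in the face. The two nodes are then consecutive in $C$.

In the original embedding of $W$, each edge inside $C$ lies in a face of $W_0$. So $C$ induces a spanning subgraph of the path $c_1c_2\cdots c_{|C|}$. This subgraph is regular by equitability, and $c_1$ has degree at most 1 in it. It is thus empty or the unique perfect matching of the path. This proves part 2.

**Step 4: the remaining components.** A component $Z$ outside the core lies in a single face of $W_0$. By (1) and Step 3, it has at most two neighbors. This proves part 3.

**Step 5: uniqueness.** The data determine $Q_0$, the cell sizes, and which cells contain edges. Parts 1 and 2 then give all edges of the core. In part 1, each node of $C$ has exactly one edge to $D$, so by equitability these edges share one attribute, which the data record. The same holds for a matching inside a cell. For two planar graphs with the same data, the map $c_k\mapsto c'_k$ is therefore an isomorphism of their cores. ∎

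## Appendix B. Proof of Theorem 4.2

Let $W,W'$ be the two $K$-hop ego-networks. Since $h_{i,j}=h_{i',j'}$, their stable colorings have the same data.

A node of $B_{K-1}(i)$ has the same degree in $W$ as in $G$. Hence the neighbors of $\omega$ form a union of cells, and the data determine which cells. If $\omega$ is present, give it and its edges a fresh attribute and add the cell $\{\omega\}$. We obtain equitable partitions of the planar graphs $W^+$ and $W'^+$ with the same data. By Theorem 4.1, there is a cell-preserving isomorphism $\varphi$ between their cores.

We claim that $B_r(i)$ lies in the core of $W^+$. Suppose some $v\in B_r(i)$ lies in a component $Z$ outside it. Then $S=N(Z)$ has at most two nodes, all in one cell.

A path from $v$ to $i$ within $W$ meets $S$. So that cell is not $\{\omega\}$, and $S\subseteq V(W)$. Since $i$ and $j$ are in different cells, one of them is outside $S$, and $S$ separates it from $v$. Both $i$ and $j$ belong to $B_r(i)$, so this contradicts flatness.

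Likewise, $B_r(i')$ lies in the core of $W'^+$. Corresponding cells of $W$ and $W'$ have the same distance from the root, so $\varphi$ maps $B_r(i)$ onto $B_r(i')$. Cores are induced subgraphs, so the restriction of $\varphi$ is the required isomorphism. ∎

## Appendix C. Proof of Theorem 4.3

Any two nodes of $B_r(i)$ are joined, in a breadth-first tree from $i$, by a path whose interior nodes lie in $B_{r-1}(i)$. We call it their *tree path*.

**Lemma C.1.** *Let $r\ge1$ and $K=r-1+\lfloor f/2\rfloor$. Every root of an $f$-mesh of edge-width greater than $2K+1$ is $(r,K)$-flat.*

*Proof.* There are no terminals, so $W^+=W$. Every fundamental cycle of a breadth-first tree of $W$ has length at most $2K+1$ and is thus contractible. These cycles generate the fundamental group of $W$. The embedding of $W$ therefore lifts to the universal cover of the surface, which is a plane or a sphere. Hence $W$ is planar.

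For a node $a$, remove $a$ from the boundaries of its incident faces. Because faces meet in at most a node or an edge, the remaining paths form a cycle $\lambda(a)$ through all neighbors of $a$. Its nodes are within distance $\lfloor f/2\rfloor$ of $a$. Thus $\lambda(a)\subseteq W$ whenever $a\in B_{r-1}(i)$.

Let $|S|\le2$ and $u,v\in B_r(i)\setminus S$. We reroute their tree path $P$ around $S$.

- Suppose $a\in S$ lies on $P$ and both its neighbors on $P$ are outside $S$. They are joined in $\lambda(a)-S$, which is a cycle with at most one node removed.
- Suppose $P$ contains a segment $p,a,b,q$ with $S=\{a,b\}$. Then $\lambda(a)-b$ is a path containing $p$, and $\lambda(b)-a$ is a path containing $q$. Both contain any third node of a face incident with $ab$.

So $u$ and $v$ are connected in $W-S$. ∎

**Lemma C.2.** *Let $r\ge1$ and $K=r+f-2$. Every root of an $f$-patch $G$ is $(r,K)$-flat.*

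*Proof.* Place $\omega$ in the outer face and join it to every occurrence of a terminal on the outer boundary walk. Call the resulting plane multigraph $\widehat G$. It contains $W^+$, so $W^+$ is planar.

By conditions 1 and 2 of Definition 2.3, two nodes of $G$ on a common face of $\widehat G$ are at distance at most $f-2$ in $G$. Let $H$ be the union of the boundaries of the faces of $\widehat G$ incident with $B_{r-1}(i)$. Apart from $\omega$, its nodes lie in $B_{K-1}(i)$. Up to parallel edges, $H$ is therefore a subgraph of $W^+$. It is connected and contains every tree path.

Suppose a set $S\subseteq V(W)$ with $|S|\le2$ separates $u,v\in B_r(i)$ in $W^+$. It then separates them in the plane graph $H$. So there is a simple closed curve $\gamma$ that meets $H$ only in $S$ and has $u,v$ on opposite sides.

The curve crosses their tree path at some $a\in S\cap B_{r-1}(i)$. It consists of at most two open arcs outside $H$ together with their ends, and each arc has an end at $a$. Each arc thus lies in a face of $H$ incident with $a$. By the definition of $H$, such a face is also a face of $\widehat G$.

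Hence $\gamma$ meets $\widehat G$ only in $S$, and $S$ separates $u$ from $v$ in $\widehat G$. But by condition 3, both are connected to $\omega$ in $\widehat G-S$, a contradiction. ∎

*Proof of the theorem.* In case (a), $2K+1\le L+f-1$, so Lemma C.1 applies. In case (b), Lemma C.2 applies. By Theorem 4.2, each single $h_{i,j}$ of the injective model determines the rooted graph $\mathrm{EGO}_r(i)$ within the class. This graph contains every $L$-cycle through $i$, together with its chords.

There are finitely many marked ego-networks with at most $s$ nodes. The map from $h_{i,j}$ to the desired invariant is therefore a well-defined function on a finite set, and a multilayer perceptron realizes it exactly. Its value does not depend on $j$, so averaging over any nonempty set of branches returns the same value. For Definition 2.1, choose $s$ large enough for the given pair of nodes. ∎

**Benzenoids are 7-patches.** Interior nodes have degree 3 and inner faces are hexagons. The perimeter turns toward the exterior at each of its degree-3 nodes. Five consecutive such nodes would make six perimeter edges close up around an exterior hexagon, which is impossible. This gives condition 2. Every finite nonempty set of lattice nodes has at least three outside neighbors in the lattice. A component without terminals has all its lattice neighbors in the benzenoid, so two nodes cannot cut it off. This gives condition 3.

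## Appendix D. Proof of Theorem 4.4

By part 3 of Theorem 4.1, a component outside the core would be separated from $i$ or $j$ by at most two nodes. So the core is all of $G$, and $Q=Q_0$. A planar graph with the same data has the same quotient and also equals its core. It is therefore isomorphic to $G$ by a cell-preserving map.

Let $m$ be the largest cell size, and suppose $m\ge3$. Take a component $R$ of the subgraph of $Q$ induced by the cells of size $m$. Let $R_k$ consist of the $k$-th nodes of the cells of $R$. By part 1, each $R_k$ is connected.

Every cell outside $R$ that is adjacent to $R$ has size a proper divisor of $m$, hence at most $m/2$. Let $S$ be the set of first nodes of these cells. By parts 1 and 2, both $R_1$ and $R_2$ have exactly $S$ as their neighborhood outside $R_1\cup R_2$.

Let $Z$ be the component of $G-(R_1\cup R_2\cup S)$ containing $R_3$. Then $N(Z)\subseteq S$. If $|N(Z)|\ge3$, contracting $R_1$, $R_2$ and $Z$ gives a $K_{3,3}$ minor, contradicting planarity. Otherwise, $N(Z)$ is a separator of size at most 2, contradicting 3-connectivity. Thus $m\le2$.

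By the normal form, exchanging the two nodes in every cell of size 2 is an automorphism fixing $i$ and $j$. Conversely, every automorphism fixing $i$ and $j$ preserves each cell of the stable coloring. Its cells are therefore the orbits. ∎

## Appendix E. Counterexamples

### E.1 Proof of Proposition 3.1

Take a hexagon $x_0\cdots x_5$, with indices modulo 6. Inside it, place $i,u_0,u_1,u_2$, and join $u_k$ to $i,x_{2k},x_{2k+1}$. Outside it, place $z,v_0,v_1,v_2$, and join each $v_k$ to $z$. In $G_1$, also join $v_k$ to $x_{2k},x_{2k+1}$. In $G_2$, join it to $x_{2k+1},x_{2k+2}$ instead.

All faces are triangles or pentagons, and any two meet in at most a node or an edge. The five cells
$$\{i\},\quad\{u_0,u_1,u_2\},\quad\{x_0,\dots,x_5\},\quad\{v_0,v_1,v_2\},\quad\{z\}$$
form equitable partitions with the same data. Extracting an ego-network, deleting the root, adding distance labels and marking $i$ or $z$ only delete or label whole cells. So none of the stated models distinguishes the roots.

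A 6-cycle through $i$ uses two of the $u_k$. For $u_0,u_1$, the rest of the cycle is a two-edge path from $\{x_0,x_1\}$ to $\{x_2,x_3\}$. In $G_1$, these paths are $x_0x_1x_2$ and $x_1x_2x_3$. In $G_2$, there is also $x_1v_0x_2$. By rotational symmetry, the totals are 6 and 9. ∎

### E.2 Proof of Proposition 4.1

**Planar graphs.** As in the counterexample of Huang et al. (2023) for Subgraph MPNNs, we exchange a hexagon for two triangles. Join both $p_1$ and $p_2$ to each of $i,a,b$. Join $a$ to $x_1,x_2$ and $b$ to $y_1,y_2$. Obtain $H_1$ by adding $x_1y_1,x_2y_2$, and $H_2$ by adding $x_1x_2,y_1y_2$.

Both graphs are planar with maximum degree 4. The cells
$$\{i\},\quad\{p_1\},\quad\{p_2\},\quad\{a,b\},\quad\{x_1,x_2,y_1,y_2\}$$
form equitable partitions with the same data, and both branching nodes are singletons. Hence every I²-GNN gives the two roots the same representation. In $H_1$, the root lies on four 7-cycles: $i\,p_1\,a\,x_k\,y_k\,b\,p_2$ for $k=1,2$, and those with $p_1,p_2$ exchanged. In $H_2$, it lies on none.

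**Meshes.** Let $K=f/2-2\ge3$. Embed $H_1$ and $H_2$ in the sphere, and modify each as follows.

1. In every corner of every face, place a complete binary tree of depth $K$, and join its root to the node at that corner.
2. In each original face, join all the leaves in cyclic order.
3. Triangulate the polygon they bound by a zigzag, which adds at most two edges at each leaf.

The maximum degree is 8. There are three kinds of faces, all bounded by cycles:

- one face of length $2K+4=f$ along each side of each original edge;
- one face of length at most $2K+1$ below each internal tree node;
- the zigzag triangles.

Two faces of the first kind share at most an original node, an original edge, or the edge attaching a tree. A face below a tree node meets any other face of the first two kinds in at most one tree edge. Every face of the first two kinds contains exactly two leaves, which are consecutive, so it meets a zigzag triangle in at most a node or an edge. The same holds for two zigzag triangles. Both graphs are therefore $f$-meshes.

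All leaves are at distance at least $K+1$ from $i$, so ego-networks of height at most $K$ miss them. Delete the leaves and extend the earlier partition by grouping tree nodes according to their depth and the cell of the node carrying the tree. Keep the two trees at $i$ in separate cells.

An original node of degree $\delta$ carries exactly $\delta$ trees. The extended partitions are thus equitable with the same data, and all four neighbors of $i$ are singletons. Every ego-network of $i$ of height at most $K$ is induced by a union of these cells. So no I²-GNN of such a height distinguishes the roots.

Finally, a cycle through $i$ that enters a tree must reach a leaf, so it has length at least $2(K+1)\ge8$. The numbers of 7-cycles through $i$ remain 4 and 0. ∎
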